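# Sparse Hierarchical Dictionary Learning Recovers the Atoms but Can Lose the Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals whose nonzero coefficients in an orthonormal dictionary form a rooted subtree can be acquired very efficiently by top-down adaptive sensing. It has been proposed to learn such dictionaries by minimizing a hierarchical group norm over training data. We ask what this minimization returns when the data really are tree-sparse in some dictionary. First, we show that it recovers the atoms. If the coefficients are Gaussian given their variances, which may be arbitrarily dependent, then in the limit of many samples and weak regularization every global minimizer consists of the true atoms, whenever these are identifiable at all. Second, we show that it can misplace them. For signals supported on a random root-to-leaf path, the unweighted norm recovers the tree exactly if the path turns left and right with equal probability. Under any fixed bias it instead arranges the atoms as in a Shannon code, and top-down sensing reaches only $O(k^{3/4})$ of the $k$ nonzero coefficients on average.

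## I. Introduction

Much of the benefit of adaptivity in compressed sensing comes from knowing how the nonzero coefficients of a signal are organized. Let $x=D\alpha$, where the $n\times p$ dictionary $D$ has orthonormal columns, called *atoms*. Suppose the atoms are indexed by the nodes of a rooted tree with at most $d$ children per node. The signal is *$k$-tree-sparse* if the support of $\alpha$ is a rooted connected subtree with $k$ nodes.

Such a signal can be acquired from the top down, by measuring the root coefficient and then the children of each coefficient found to be significant. Soni and Haupt [1] analyzed this procedure in Gaussian noise. For fixed $d$ and sensing energy $R$, it recovers the support from $dk+1$ measurements once the nonzero amplitudes exceed a multiple of $\sqrt{(k/R)\log k}$. They later showed that this is nearly optimal [2].

When no suitable dictionary is known, the LASeR method of [1] learns one from training signals $x_1,\dots,x_q$ by solving
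$$
\min_{D^TD=I,\ \{a_i\}}\ \sum_{i=1}^q\Big(\|x_i-Da_i\|_2^2+\lambda\,\Omega(a_i)\Big),\qquad \Omega(a)=\sum_{g\in\mathcal G}\omega_g\|a_g\|_2 . \tag{1}
$$
Each group $g\in\mathcal G$ consists of a node and all of its descendants. This hierarchical norm is due to Zhao, Rocha and Yu [3]. Jenatton et al. [4] brought it to dictionary learning and argued that the atoms organize themselves to match the tree. The sensing guarantee of [1] applies only if they do so in a strict sense, since one vanishing coefficient hides everything below it.

The theory of dictionary identification mostly concerns the $\ell_1$ penalty. It shows that the true dictionary is at or near a local minimum [5]–[7], or recovers it globally when the coefficients are independent [8]–[10]. Tree-sparse coefficients are strongly dependent, and the groups in (1) overlap. Sources with varying or dependent variances have been treated in blind source separation, by joint diagonalization [11] and by estimating equations [12]. We know of no earlier result that identifies the global minimizers of (1).

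In this paper we ask whether (1) finds a tree-sparse representation when there is one to be found. Our first result is that it finds the right atoms for every identifiable conditionally Gaussian model. No independence or sparsity assumption is needed, and the result holds for general overlapping groups. Our second result is that it need not find the tree. In the simplest model of a signal with one singularity, an arbitrarily small left–right bias leaves almost no signal tree-sparse in the learned dictionary, once the tree is deep.

Section II treats the atoms and Section III the tree. Section IV gives examples that mark the limits of both results, and Section V lists what remains open. The proofs are in Section VI.

## II. Recovering the Atoms

We take $n=p$. (If $n>p$, noiseless training data reveal the span of the atoms, and one may work inside it.) The training signals are independent copies of
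$$
x=D_0\alpha,\qquad \alpha_j=\sigma_jz_j. \tag{2}
$$
Here $D_0$ is orthogonal, the $z_j$ are iid $\mathcal N(0,1)$, and $\sigma$ is a nonnegative random vector, independent of $z$, with $\mathbb E\|\sigma\|_2^2<\infty$.

The entries of $\sigma$ may depend on each other in any way. The indicator of a random rooted subtree gives tree-sparse signals. Additive white Gaussian noise is covered, since it adds a constant to each $\sigma_j^2$. So are the zero-mean hidden Markov tree models of [13].

Minimizing over the $a_i$ in (1) leaves $\lambda\sum_i\Omega_\lambda(D^Tx_i)$, where
$$
\Omega_\lambda(y)=\min_a\big\{\lambda^{-1}\|y-a\|_2^2+\Omega(a)\big\}.
$$
As $q\to\infty$ and $\lambda\to0$, the normalized objective becomes
$$
F(D)=\mathbb E\sum_{g\in\mathcal G}\omega_g\,\|(D^Tx)_g\|_2^s \tag{3}
$$
with $s=1$. We allow other exponents in order to include nonconvex penalties.

Call $D$ a *rearrangement* if its columns are those of $D_0$ up to order and sign. Signs do not affect $F$, and we write $D_\psi$ for a rearrangement that puts atom $j$ at position $\psi(j)$. Say that $\mathcal G$ is *separating* if, for any two indices, some group contains exactly one of them. The groups of a tree are separating.

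**Theorem 1.** *Let $x$ follow (2), let $0<s<2$, and let $\mathcal G$ be any separating family of groups with positive weights. The minimum of $F$ over all orthogonal matrices is attained at a rearrangement. If*
$$
\Pr(\sigma_i\neq\sigma_j)>0\quad\text{for all } i\ne j, \tag{4}
$$
*then every minimizer is a rearrangement.*

Condition (4) cannot be weakened. If $\sigma_i=\sigma_j$ almost surely, then rotating atoms $i$ and $j$ in their plane does not change the law of $x$, so no method can identify them.

For singleton groups the theorem follows from the concavity of $t^{s/2}$, as in the usual argument for the optimality of the Karhunen–Loève basis. The new point is that a single random rearrangement improves all groups at once, however they overlap. The groups need not match the dependence in the data. In particular, the theorem also covers the square-root objective of topographic independent component analysis [14].

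The proof is quantitative, and it yields guarantees for (1) itself. We measure the error in the atoms by
$$
\mathrm{err}(D)=\sum_{v}\Big(1-\max_j\,(D_0^TD)_{jv}^2\Big),
$$
which vanishes exactly at the rearrangements.

**Corollary 1.** *Let $\Omega$ be the hierarchical norm with unit weights, and let $s=1$. Suppose that $\|\sigma\|_2^2\le k$ almost surely and that $\eta=\min_{i\ne j}\mathbb E(\sigma_i^2-\sigma_j^2)^2>0$.*

*(a) For a universal constant $C$, any global minimizer $\widehat D$ of (1) satisfies*
$$
\mathbb E\,\mathrm{err}(\widehat D)\le \frac{C\,d\,k^{3/2}p^2}{\eta}\Big(\sqrt{k/q}+\lambda\Big).
$$
*As $q\to\infty$ and $\lambda\to0$, its distance from the minimizers of $F$ tends to zero in probability.*

*(b) Suppose also that the $\sigma_j$ are bounded below by a positive constant, as they are for noisy data. Then for all sufficiently small $\lambda>0$, every minimizer of $\mathbb E\,\Omega_\lambda(D^Tx)$ is exactly a rearrangement that minimizes $F$.*

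## III. Recovering the Tree

It remains to determine which rearrangement is selected. We study this for signals supported on one root-to-leaf path, which is the pattern of the Haar coefficients of a function with one jump.

Consider the complete binary tree with $k$ levels, so that $p=2^k-1$. Write $|v|\in\{0,\dots,k-1\}$ for the depth of $v$. In the *path model*, a random path $v_0,\dots,v_{k-1}$ starts at the root and turns left at node $v$ with probability $\theta_v\in(0,1)$. The vector $\sigma$ is the indicator of this path. Let $\mu(v)$ be the probability that the path visits $v$.

Every such signal is $k$-tree-sparse in $D_0$, and (4) holds. By Theorem 1, every minimizer of $F$ is therefore some $D_\psi$. Let $N$ be the number of positions in $D_\psi$ that carry a nonzero coefficient and whose ancestors all do too. This is the number of nonzero coefficients that top-down sensing finds when all of its significance tests are correct.

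**Theorem 2.** *In the path model with unit weights, let $D_\psi$ be any minimizer of $F$.*

*(a) If $s=1$ and every $\theta_v=1/2$, then $\psi$ is an automorphism of the tree. Hence $N=k$ almost surely.*

*(b) Let $0<s\le1$ and $\gamma>0$. If $\gamma\le\theta_v\le1-\gamma$ and $|\theta_v-1/2|\ge\gamma$ for all $v$, then*
$$
\mathbb E\sum_{t=0}^{k-1}\Big|\,|\psi(v_t)|-\log_2\frac1{\mu(v_t)}\Big|\le Ck^{2-s/2} \tag{5}
$$
*and*
$$
\mathbb EN^2\le Ck^{2-s/2}, \tag{6}
$$
*where $C$ depends only on $\gamma$ and $s$.*

Consider the norm in (1), for which $s=1$. By (6), a signal is tree-sparse in the learned dictionary with probability $O(k^{-1/2})$. Top-down sensing captures an expected fraction $\mathbb EN/k=O(k^{-1/4})$ of the signal energy. This happens even though every atom is correct and the true dictionary is feasible.

The bound (5) explains the failure. On average, an atom is placed within $O(\sqrt k)$ of the depth given by its Shannon code length. A biased path has less than one bit of entropy per step, so the norm packs typical paths into a shallower part of the tree. Lemma 2 below shows that such a packing cannot keep the paths connected to the root.

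The failure can be repaired. In the path model, atom $i$ is an ancestor of a different atom $j$ exactly when $\alpha_j\ne0$ implies $\alpha_i\ne0$ almost surely. One can therefore keep the learned atoms, discard their positions, and read the tree from the supports.

Alternatively, one can change the penalty. By Theorem 2(b), no fixed exponent $s\le1$ is enough. An exponent that shrinks with $k$ works for general supports.

**Corollary 2.** *Let $\sigma$ be the indicator of any random rooted subtree with at most $k$ nodes, and assume (4). With unit weights, in every minimizer of $F$ the signal fails to be tree-sparse with probability at most $k\big((4k)^{s/2}-1\big)$.*

Thus an exponent of order $\varepsilon/(k\log 4k)$ gives failure probability at most $\varepsilon$.

## IV. Examples

The first two examples concern the hypotheses of Theorem 1. Both use the tree with a root and one child.

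*The $\ell_\infty$ variant.* The formulation in [1] also permits $\ell_\infty$ group norms, and Theorem 1 fails for these. Take $\Omega(a)=\|a\|_\infty+\omega|a_2|$, and let $\sigma$ equal $(1,0)$ or $(1,1)$ with equal probability. Signals of the second kind are rotation invariant. Up to a common factor, those of the first kind cost at least $1$ in every rearrangement and $(1+\omega)/\sqrt2$ after a $45^\circ$ rotation. If $\omega<\sqrt2-1$, no minimizer is a rearrangement.

*Flat amplitudes.* Some assumption on the amplitudes is necessary. Let $\alpha=(\pm1,\pm1)$ with probability $3/4$ and $\alpha=(\pm1,0)$ otherwise, with independent uniform signs. In $\Omega(a)=\|a\|_2+|a_2|$, only the second term depends on the dictionary. Its mean is at least $3/4$ in every rearrangement, but equals $1/\sqrt2$ after a $45^\circ$ rotation.

The next two examples concern the loss of the tree, with $s=1$.

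*Three levels.* Take the path model with $k=3$, unit weights, and all $\theta_v$ close to $1$. The leftmost path dominates the objective, and its cheapest placement is on the root and the two children of the root. A signal that turns right at its first step then occupies only one of these three positions. It is not tree-sparse.

*Other weights.* No choice of positive weights works for all tree-sparse models (2). In the fair path model, give one leaf atom $j$ standard deviation $L$ whenever it is active. As $L\to\infty$, the ratio $F(D_\psi)/L$ tends to a fixed positive multiple of $\sum_{g\ni\psi(j)}\omega_g$. For large $L$, this leaf is therefore moved to the root. The root coefficient then vanishes with probability $1-2^{1-k}$.

## V. Discussion/Conclusion

For conditionally Gaussian data, the hierarchical norm identifies the atoms of an orthonormal dictionary whenever they are identifiable. The positions it assigns can reflect how often the atoms are used rather than which atoms imply which. Top-down sensing relies on the latter, so the learned tree should be checked, or estimated separately.

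Our results concern global minimizers and small $\lambda$. We do not know whether Theorem 1 holds for every $\lambda$, a question that resembles the Mallat–Zeitouni problem on nonlinear approximation of Gaussian vectors [15]. We have also not determined the true order of $\mathbb EN$ in Theorem 2(b), or the behavior of local methods such as alternating minimization.

## VI. Proofs of Main Results

We begin by comparing a subspace with a random set of coordinates. The comparison uses only the marginal probabilities of the set, which is what allows the groups to overlap.

**Lemma 1.** *Fix $\sigma$, let $\alpha_j=\sigma_jz_j$, and let $\kappa>0$ satisfy $\kappa\ge\|\sigma\|_2^2$. Let $P$ be an orthogonal projection, and let $B$ be any random index set, independent of $\alpha$, with $\Pr(j\in B)=P_{jj}$ for all $j$. For $0<s<2$ there is $c_s>0$, depending only on $s$, such that*
$$
\mathbb E\|P\alpha\|_2^s-\mathbb E\|\alpha_B\|_2^s\ \ge\ c_s\,\kappa^{s/2-2}\Delta,\qquad \Delta=\sum_{i,j}P_{ij}^2(\sigma_i^2-\sigma_j^2)^2 .
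$$

*Proof.* Fix $t>0$, put $M=I+2t\,\mathrm{diag}(\sigma_j^2)$, and let $m$ be the largest entry of $M$. Choose an orthonormal basis $\{b_l\}$ of the range of $P$ that diagonalizes $PMP$, and put $m_l=b_l^TMb_l$. The variables $b_l^T\alpha$ are independent Gaussians, so
$$
\mathbb Ee^{-t\|P\alpha\|_2^2}=\prod_l m_l^{-1/2}.
$$

The function $f(y)=\log y+y^2/(2m^2)$ is concave on $(0,m]$. Jensen's inequality gives $f(m_l)\ge b_l^Tf(M)b_l$. Summing over $l$,
$$
\sum_l\log m_l\ \ge\ \mathrm{tr}(P\log M)+\frac{\mathrm{tr}(PM^2)-\mathrm{tr}(PMPM)}{2m^2}.
$$
Since $P_{ii}=\sum_jP_{ij}^2$, the numerator equals $\frac12\sum_{i,j}P_{ij}^2(M_{ii}-M_{jj})^2=2t^2\Delta$. With $A=\frac12\sum_jP_{jj}\log M_{jj}$, we obtain
$$
\mathbb Ee^{-t\|P\alpha\|_2^2}\le e^{-A}\,e^{-t^2\Delta/(2m^2)} .
$$
A second use of Jensen's inequality gives
$$
\mathbb Ee^{-t\|\alpha_B\|_2^2}=\mathbb E\exp\Big(-\tfrac12\sum_{j\in B}\log M_{jj}\Big)\ge e^{-A}.
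$$

Hence $\mathbb Ee^{-t\|\alpha_B\|_2^2}-\mathbb Ee^{-t\|P\alpha\|_2^2}\ge0$ for every $t>0$. Note that $\Delta\le2\sum_j\sigma_j^4\le2\kappa^2$. For $t\le1/(2\kappa)$ we thus have $m\le2$, $A\le1/2$ and $t^2\Delta\le1/2$, and the difference is at least
$$
e^{-1/2}\big(1-e^{-t^2\Delta/8}\big)\ge t^2\Delta/20.
$$
The lemma follows by integrating in $t$, using the identity
$$
y^{s/2}=C_s\int_0^\infty(1-e^{-ty})\,t^{-1-s/2}\,dt,\qquad y\ge0, \tag{7}
$$
in which $C_s>0$. ∎

### A. Proof of Theorem 1

Let $U=D_0^TD$ have columns $u_v$, and put $P_g=\sum_{v\in g}u_vu_v^T$. Then $\|(D^Tx)_g\|_2=\|P_g\alpha\|_2$.

The matrix $(U_{jv}^2)$ is doubly stochastic. By Birkhoff's theorem there is a random permutation $\psi$, which we take independent of $(\sigma,z)$, with $\Pr(\psi(j)=v)=U_{jv}^2$. For every group $g$, the set $\psi^{-1}(g)$ contains $j$ with probability $(P_g)_{jj}$.

Apply Lemma 1 to each group, conditionally on $\sigma$, with $\kappa=1+\|\sigma\|_2^2$. Summing over the groups gives
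$$
F(D)\ \ge\ \mathbb E_\psi F(D_\psi)+c_s\sum_g\omega_g\sum_{i\ne j}(P_g)_{ij}^2\;\mathbb E\big[\kappa^{s/2-2}(\sigma_i^2-\sigma_j^2)^2\big]. \tag{8}
$$
So some rearrangement is at least as good as $D$.

If $D$ is a minimizer and (4) holds, then (8) forces every $P_g$ to be diagonal. Since $\mathcal G$ is separating,
$$
u_vu_v^T=\prod_{g\ni v}P_g\prod_{g\not\ni v}(I-P_g).
$$
This matrix is diagonal, so each $u_v$ is a signed coordinate vector. ∎

### B. Proof of Corollary 1

Write $\mathrm{off}(\cdot)$ for the off-diagonal part of a matrix. For a unit vector $u$,
$$
\|\mathrm{off}(uu^T)\|_F^2=1-\sum_ju_j^4\ge1-\max_ju_j^2.
$$
The matrix $u_vu_v^T$ is the projection for the group of $v$ minus the projections for the groups of its children. Each group occurs in at most two such expressions. By Cauchy–Schwarz,
$$
\mathrm{err}(D)\le2(d+1)\sum_g\|\mathrm{off}(P_g)\|_F^2.
$$
We may take $\kappa=k$ in (8). This gives, for a universal $c>0$,
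$$
F(D)-\min F\ \ge\ \frac{c\,\eta}{d\,k^{3/2}}\,\mathrm{err}(D). \tag{9}
$$

*(a)* The norm $\Omega$ is $p$-Lipschitz, so
$$
\Omega-\lambda p^2/4\le\Omega_\lambda\le\Omega. \tag{10}
$$
Thus $\widehat D$ minimizes $F_q(D)=q^{-1}\sum_i\Omega(D^Tx_i)$ to within $\lambda p^2/4$, and
$$
\mathbb EF(\widehat D)-\min F\le\mathbb E\sup_D\big(F(D)-F_q(D)\big)+\lambda p^2/4 .
$$

We use the vector contraction inequality of [16]. For an $L$-Lipschitz function $h$ and a class of vector-valued maps $f$, it states that
$$
\mathbb E\sup_f\sum_i\epsilon_ih(f(x_i))\le\sqrt2L\,\mathbb E\sup_f\sum_i\xi_i^Tf(x_i),
$$
where the $\epsilon_i$ and the entries of the $\xi_i$ are independent uniform signs. Together with symmetrization and $\|D\|_F=\sqrt p$, it yields
$$
\mathbb E\sup_D(F-F_q)\le\frac{2\sqrt2\,p}{q}\sqrt p\;\mathbb E\Big\|\sum_ix_i\xi_i^T\Big\|_F\le2\sqrt2\,p^2\sqrt{k/q}.
$$
The error bound now follows from (9). The convergence claim follows because $F$ is continuous on a compact set.

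*(b)* The vector $x$ now has a smooth density $f$ whose derivatives decay at a Gaussian rate. Write
$$
F_\lambda(D)=\mathbb E\,\Omega_\lambda(D^Tx)=\int\Omega_\lambda(y)f(Dy)\,dy.
$$
By (10), $F_\lambda\to F$ in $C^2$ on the orthogonal group. The function $F$ has finitely many minimizers, and by (9) its Hessian is positive definite at each. For small $\lambda$, all minimizers of $F_\lambda$ therefore lie in fixed small balls around these points, and $F_\lambda$ is strictly geodesically convex on each ball.

It remains to see that each center $D_\psi$ is a critical point of $F_\lambda$. Both $\Omega_\lambda$ and the law of $\alpha$ are invariant under sign changes. Hence $F_\lambda(D_\psi e^K)=F_\lambda(D_\psi e^{SKS})$ for every skew-symmetric $K$ and diagonal sign matrix $S$. The average of $SKS$ over $S$ is zero, so the gradient at $D_\psi$ vanishes. ∎

### C. Proof of Theorem 2

We call the nodes of the true tree *atoms* and those of the learned tree *positions*. Put $h_t=|\psi(v_t)|$. The next lemma holds for every placement $\psi$. It says that the reachable part of a signal cannot be packed much higher than a path.

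**Lemma 2.** *Suppose $\gamma\le\theta_v\le1-\gamma$ for all $v$. For every $\psi$ there are nonnegative integer random variables $T\le k-1$ and $Z$ such that*
$$
N\le T+1,\qquad \mathbb EZ\le\frac3\gamma+\frac1{\gamma^2},\qquad \sum_{t<T}h_t\ge\binom T2-k(1+2Z).
$$

*Proof.* Reveal the path one step at a time. Let $\mathcal C_t$ be the set of positions that, together with all their ancestors, hold atoms from $\{v_0,\dots,v_t\}$. Its *frontier* consists of the positions outside $\mathcal C_t$ whose parent is in $\mathcal C_t$. If $\mathcal C_t$ is empty, the frontier is the root. The frontier has at most $|\mathcal C_t|+1\le t+2$ elements.

Call a frontier position *live* at time $t$ if its atom is a strict descendant of $v_t$ in the true tree. Any other frontier position holds an atom that is not on the path. It stays in the frontier and is never live again. Let $T$ be the first time at which no position is live. Then $T\le k-1$ and $N=|\mathcal C_T|\le T+1$.

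For $t<T$, let $a_t$ and $b_t$ count the live positions whose atoms lie in the left and right subtrees of $v_t$. When the path moves to one side, the live positions of the other side are lost. Let $K_t$ be their number. Lost positions remain in the frontier, so
$$
\sum_{t<T}K_t\le T+2. \tag{11}
$$

Let $Z_0$ count the times $t<T$ with $\min(a_t,b_t)=0$. At such a time the path moves to the empty side with conditional probability at least $\gamma$, and then $T=t+1$. This can happen only once, so $\mathbb EZ_0\le1/\gamma$.

At all other times $K_t\ge1$. By (11), at most $Z_0+2$ times have $K_t\ge2$. Let $Z_2$ count the times $t<T$ with $\max(a_t,b_t)\ge2$. At each of these, $K_t\ge2$ with conditional probability at least $\gamma$. Hence $\mathbb EZ_2\le(2+1/\gamma)/\gamma$. Put $Z=Z_0+Z_2$. All but at most $Z$ of the times $t<T$ have $a_t=b_t=1$.

Let $m_t$ be the least depth of a live position at time $t<T$. Every position live at time $t+1$ equals, or descends from, one that was live at time $t$ and was not lost. So $m_t$ is nondecreasing.

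Suppose that $a_t=b_t=1$ and $a_{t+1}=b_{t+1}=1$. Only one live position is not lost at step $t$, yet two are live afterwards. That position must have entered $\mathcal C_{t+1}$, and both new live positions lie strictly below it. Thus $m_{t+1}\ge m_t+1$.

If $T\ge1$, it follows that $m=m_{T-1}\ge T-1-2Z$. The strict ancestors of a position live at time $T-1$ belong to $\mathcal C_{T-1}$. So each of the depths $0,\dots,m-1$ occurs among $h_0,\dots,h_{T-1}$. In particular $m\le T$, and
$$
\sum_{t<T}h_t\ge\binom m2\ge\binom T2-T(T-m)\ge\binom T2-k(1+2Z).
$$
The case $T=0$ is trivial. ∎

*The cost of a placement.* Let $\chi(r)=\mathbb E(z_1^2+\dots+z_r^2)^{s/2}\le r^{s/2}$, and let $\delta_r=\chi(r)-\chi(r-1)$. By (7),
$$
\delta_r=C_s\int_0^\infty(1+2t)^{-(r-1)/2}\big(1-(1+2t)^{-1/2}\big)\,t^{-1-s/2}\,dt .
$$
This formula has three consequences.

- The $\delta_r$ are positive and strictly decreasing, so $\chi$ is strictly subadditive on the positive integers.
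- By Cauchy–Schwarz, the ratio $\delta_r/\delta_{r+1}$ is nonincreasing.
- Restricting the integral to $t\le1/k$ gives $\delta_k\ge c\,k^{s/2-1}$, with $c>0$ depending only on $s$.

Averaging over the amplitudes gives $F(D_\psi)=\mathbb E\,\Gamma_\psi$, where
$$
\Gamma_\psi=\sum_g\chi\big(\#\{t:\psi(v_t)\in g\}\big)\le k^2 .
$$
For $y\in\mathbb R^k$ with sorted entries $y_{(1)}\ge\dots\ge y_{(k)}$, put $\Lambda(y)=\sum_r\delta_ry_{(r)}$. Applying subadditivity to the groups rooted at each depth $j$ gives
$$
\Gamma_\psi\ \ge\ \sum_{j=0}^{k-1}\chi\big(\#\{t:h_t\ge j\}\big)=\chi(k)+\Lambda(h). \tag{12}
$$
The value $\Lambda(y)$ is the maximum over all matchings of the weights $\delta_r$ to the entries of $y$. Hence $\Lambda$ is monotone, $\Lambda(y+a\mathbf 1)=\Lambda(y)+a\chi(k)$ for real $a$, and
$$
\Lambda(y+w)\ge\Lambda(y)+\delta_k\sum_tw_t\qquad\text{for }w\ge0. \tag{13}
$$

*Proof of (a).* Match $\delta_{k-t}$ to $h_t$ in (12) and take expectations:
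$$
F(D_\psi)\ge\chi(k)+\sum_v2^{-|v|}\,\delta_{k-|v|}\,|\psi(v)| .
$$
Equality holds when $\psi$ is the identity. For $s=1$ we have $\chi(1)=\sqrt{2/\pi}$ and $\chi(2)=\sqrt{\pi/2}$. Therefore
$$
\frac{\delta_r}{\delta_{r+1}}\le\frac{\delta_1}{\delta_2}=\frac2{\pi-2}<2,
$$
so the coefficient $2^{-|v|}\delta_{k-|v|}$ is strictly decreasing in $|v|$. By the rearrangement inequality, the sum is minimized exactly when $\psi$ preserves depths.

A minimizer of $F$ must therefore preserve depths and give equality in (12) for every path. By strict subadditivity, $\psi(v_t)$ and $\psi(v_{t+1})$ then lie in the same group rooted at depth $t$. So $\psi(v_{t+1})$ is a child of $\psi(v_t)$, and $\psi$ is an automorphism.

*Proof of (b).* Implied constants depend only on $\gamma$ and $s$. Put $\ell_t=\log_2(1/\mu(v_t))$. Its increments lie in $[0,\log_2(1/\gamma)]$. Their conditional means are binary entropies, which are at most some $\rho=\rho(\gamma)<1$. Thus
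$$
\ell_t\le\rho t+W_t,\qquad\text{where $W$ is a martingale with }\mathbb EW_t^2=O(k). \tag{14}
$$

**Step 1: a cheap placement.** We adapt the interval construction of Shannon–Fano–Elias coding [17]. Give each atom $v$ a half-open interval $I_v\subseteq[0,1)$ of length $\mu(v)$, which a point $c_v$ splits into the intervals of its children. For a leaf, let $c_v$ be the midpoint. Let $J_v$ be the dyadic interval containing $c_v$ whose length $2^{-j(v)}$ lies in $(\gamma\mu(v)/4,\ \gamma\mu(v)/2]$.

Each $J_v$ lies in the interior of $I_v$, and these intervals are distinct. Indeed, incomparable atoms have disjoint intervals. If $v'$ is a strict descendant of $v$, then $c_v$ belongs to $J_v$ but not to the interior of $I_{v'}$.

Identify the positions of depth $j$ with the dyadic intervals of length $2^{-j}$. Set $\psi^*(v)=J_v$ whenever $j(v)\le k-1$, and extend $\psi^*$ arbitrarily to a bijection. We have
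$$
j(v_t)\le\ell_t+\log_2(4/\gamma).
$$
By (14) and Chebyshev's inequality, the whole path is placed by the first rule except with probability $O(1/k)$. The exceptional paths contribute $O(k)$ to $\mathbb E\,\Gamma_{\psi^*}$.

Fix a depth $j$. Call an atom $v$ with $j(v)\ge j$ *cut* if the interior of $I_v$ contains a multiple of $2^{-j}$. On a nonexceptional path, the uncut atoms with $j(v)\ge j$ have nested intervals, so they all lie in one group rooted at depth $j$. By subadditivity, the groups rooted at depth $j$ together cost at most $\chi(\#\{t:j(v_t)\ge j\})$ plus the number of cut atoms on the path.

The atoms cut by a given point form a chain. Their probabilities are at most $(4/\gamma)2^{-j}$, and each is at most $1-\gamma$ times the previous one. There are fewer than $2^j$ such points, so the expected number of cut atoms on the path is at most $4/\gamma^2$. Summing over $j$ gives
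$$
\min F\le\mathbb E\,\Gamma_{\psi^*}\le\mathbb E\Lambda(\ell)+O(k). \tag{15}
$$

**Step 2: depths are close to code lengths.** Let $\psi$ be a minimizer and put $a=3\log_2k$. We argue as for the competitive optimality of Shannon codes [17]. If $h_t<\ell_t-a$, then $\mu(v_t)<2^{-h_t-a}$. Summing over all positions $u$,
$$
\Pr\big(h_t<\ell_t-a\text{ for some }t\big)\le\sum_u2^{-|u|-a}=k^{-2}.
$$
Off this event, apply (12) and (13) with $y=\ell-a\mathbf 1$ and $w=h-\ell+a\mathbf 1\ge0$. Since $|h_t-\ell_t|\le w_t+a$ and $k\delta_k\le\chi(k)$,
$$
\delta_k\sum_t|h_t-\ell_t|\le\Gamma_\psi-\Lambda(\ell)+2a\chi(k).
$$
On the event, both sides are $O(k^2)$ in absolute value. Taking expectations and using (15) gives $\delta_k\,\mathbb E\sum_t|h_t-\ell_t|=O(k)$. This proves (5).

**Step 3: few coefficients are reachable.** By Lemma 2 and (14),
$$
\binom T2-k(1+2Z)\le\sum_{t<T}h_t\le\rho\binom T2+\sum_t|W_t|+\sum_t|h_t-\ell_t| .
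$$
Taking expectations and using (5),
$$
(1-\rho)\,\mathbb E\binom T2=O(k)+O(k^{3/2})+O(k^{2-s/2}).
$$
Since $s\le1$ and $N\le T+1$, this proves (6). ∎

### D. Proof of Corollary 2

By Theorem 1, any minimizer is some $D_\psi$. Let $\mathcal S$ be the support of $\sigma$, and let $\varepsilon$ be the probability that $\psi(\mathcal S)$ is not a rooted subtree.

The set $\psi(\mathcal S)$ meets at least $|\mathcal S|$ groups, and at least $|\mathcal S|+1$ groups if it is not a rooted subtree. The set $\mathcal S$ itself meets exactly $|\mathcal S|$ groups. Therefore
$$
\chi(1)\big(\mathbb E|\mathcal S|+\varepsilon\big)\le F(D_\psi)\le F(D_0)\le\chi(k)\,\mathbb E|\mathcal S| .
$$
We have $\chi(k)\le k^{s/2}$. Since $\mathbb E\log z_1^2=-1.27\ldots>-\log4$, Jensen's inequality gives $\chi(1)\ge4^{-s/2}$. Hence $\varepsilon\le k\big((4k)^{s/2}-1\big)$. ∎
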